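# Global minimization of Tikhonov functionals with sparsity constraints at optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which parameters, and at what cost, the Tikhonov functional with a nonlinear forward operator and an $\ell^p$-penalty, $1<p\le2$, can be minimized globally. Let $c$ be the nonlinearity constant, $\varrho$ a bound for the source element and $\delta$ the noise level. The dual TIGRA method is known to converge if $c(2\varrho+\delta/\alpha)<1$. We give a method that converges from every starting value if $c^2(\varrho^2+\delta^2/\alpha^2)<1$, and we show that no method based on operator evaluations succeeds if this inequality is reversed. Our method reaches Bregman accuracy of order $\delta$ with $O(\delta^{-1/\nu})$ evaluations, where $2\le\nu\le p/(p-1)$ is an explicit exponent that grows with the sparsity of the solution. The sparsity need not be known, and the exponent is optimal among deterministic methods.

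## 1. Introduction

Tikhonov regularization replaces an ill-posed equation by a minimization problem, and $\ell^p$-penalties with $p<2$ are a standard means of favouring sparse solutions [2]. Error estimates for nonlinear equations, such as those in [18], refer to global minimizers. Since the functional is in general not convex, they leave open whether such a minimizer can be computed.

In Hilbert spaces this question was addressed by Ramlau's TIGRA method [17], which follows the minimizers along a decreasing sequence of regularization parameters. Related schemes are analyzed in [10, 11]. Wang, Anzengruber, Ramlau and Han [19] extended the approach to $\ell^p$-penalties with their dual TIGRA method, and Zhong and Wang [22] treated $p$-convex penalties with $p\ge2$. Concerning cost, accelerated methods for linear problems in Hilbert spaces take $O(\delta^{-1/2})$ steps under the source condition used below [9]. For nonlinear problems, acceleration has been studied under local convexity of the residual [7].

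We consider an equation $F(x)=y$ between $\ell^p$, $1<p\le2$, and a real Hilbert space $Y$. Given data with $\|y-y^\delta\|\le\delta$, we seek a global minimizer $x_\alpha^\delta$ of
$$\Phi_\alpha(x)=\frac12\|F(x)-y^\delta\|^2+\frac\alpha p\|x\|_p^p .$$
The analysis in [19] assumes a Lipschitz derivative, a nonlinearity condition with constant $c$, and a source element of norm at most $\varrho$. It requires $sc\varrho<1$ and $\alpha\ge\delta/((s-2)\varrho)$ for some $s>2$, that is,
$$c\,(2\varrho+\delta/\alpha)<1. \tag{1.1}$$
Its conclusions are convergence of the inner iterations and finite termination by the discrepancy principle [19, Theorem 3.9 and Proposition 4.2]. No bound on the work is given.

We improve this result in two respects. First, we drop the Lipschitz condition and replace (1.1) by
$$c^2\,(\varrho^2+\delta^2/\alpha^2)<1. \tag{1.2}$$
Apart from its boundary, this region cannot be enlarged by any method based on evaluations of $F$ and its derivative.

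Second, we determine the number of such evaluations. Let $1/p+1/q=1$, suppose that the solution $x^\dagger$ lies in $\ell^t$ with $0<t\le p$, and put
$$\sigma:=\frac{2-p}{t},\qquad \nu:=\min\Big\{q,\ 2+\sigma,\ 3-\frac q2(1-\sigma)\Big\}. \tag{1.3}$$
For $\alpha\sim\delta$, Bregman accuracy of order $\delta$ costs $O(\delta^{-1/\nu})$ evaluations, and this order is optimal among deterministic methods. The choice $t=p$ imposes no restriction and gives $\nu=2$. If $t<p<2$, then $\nu>2$, and a finitely supported solution costs only $O(\delta^{-(p-1)/p})$ evaluations.

The method has three components.

- The misfit is continued linearly beyond a residual of order $\alpha$. Under (1.2) this makes the functional convex on all of $\ell^p$ without moving its minimizer.
- An outer Gauss–Newton iteration reduces the Bregman distance to this minimizer at a rate independent of $\alpha$ and $\delta$.
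- Each linearized problem is solved in the data space on growing subspaces. The search directions are orthogonal, so only few of them can meet the large curvature caused by the large coefficients of $x^\dagger$.

Several ingredients are known. The modified misfit is Huber's function [6]. Weak convexity of Lipschitz convex functions of smooth maps, and the associated Gauss–Newton steps, appear in [4, 16]. Bounds on the number of full linearizations, for other problem classes, are given in [21]. The inner iteration is a generalized Krylov method, compare [12], combined with residual smoothing [23]. Obtaining acceleration from orthogonal gradients is an idea of Nemirovski; see also [3]. That directions of large curvature can be exhausted by learning them is the principle behind the work [8] on matrix games. Recent complexity results for $\ell^p$-regression [20] and for smooth minimization over $\ell^p$-balls [14] concern different, convex problems. To our knowledge, the region (1.2) and the exponent (1.3) are new, the latter even for linear $F$ when $\nu>2$.

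Section 2 contains notation and assumptions. In Section 3 we introduce the method and study its inner and outer iterations, and Section 4 gives the main theorem. Section 5 presents the examples that establish optimality. The longer proofs are deferred to Section 6, and a list of constants is found at the end.

## 2. Preliminaries

We write $\|\cdot\|$ for the norms of $\ell^p$, $\ell^q$ and $Y$, and $e_i$ for the unit sequences. Subscripts of a sequence denote its coordinates, and superscripts denote iterates. Let
$$f(x)=\tfrac1p\|x\|^p,\qquad (J_px)_i=|x_i|^{p-1}\operatorname{sgn}x_i,\qquad D(z,x)=f(z)-f(x)-\langle J_px,z-x\rangle .$$
The inverse of $J_p$ is $J_q$. We often use $(p-1)(q-2)=2-p$ and $(2-p)/p=1-2/q$. For real $a,b$,
$$(J_qa-J_qb)(a-b)\ge\tfrac12\big(|a|^{q-2}+|b|^{q-2}\big)(a-b)^2, \tag{2.1}$$
since the two sides differ by $\frac12(|a|^{q-2}-|b|^{q-2})(a^2-b^2)$. Here and below $0^0=1$.

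**Lemma 2.1.** *For $x,z\in\ell^p$ and $v\in\ell^q$,*
$$\langle v,z-x\rangle^2\le\frac2{p-1}\,D(z,x)\sum_i(|x_i|+|z_i|)^{2-p}v_i^2, \tag{2.2}$$
$$\|z-x\|^2\le\frac2{p-1}(\|x\|+\|z\|)^{2-p}D(z,x), \tag{2.3}$$
$$\|J_pz-J_px\|^q\le q\,2^{q-1}D(z,x). \tag{2.4}$$

*Proof.* Taylor's formula with integral remainder gives
$$D(z,x)\ge\frac{p-1}2\sum_{i:\,z_i\ne x_i}(|x_i|+|z_i|)^{p-2}(z_i-x_i)^2 .$$
The Cauchy–Schwarz inequality yields (2.2). Hölder's inequality and the supremum over $\|v\|=1$ then give (2.3). Finally, $D(z,x)$ equals the Bregman distance of $\frac1q\|\cdot\|^q$ between $J_px$ and $J_pz$. The right side of (2.1) is at least $2^{1-q}|a-b|^q$, and integration along the segment gives (2.4). ∎

**Assumption 2.2.** The operator $F:\ell^p\to Y$ is Fréchet differentiable, and there are $c,\varrho,S>0$ and $t\in(0,p]$ with the following properties.

1. For all $x,z\in\ell^p$, $\ \|F(z)-F(x)-F'(x)(z-x)\|\le c\,D(z,x)$.
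2. There are an $f$-minimizing solution $x^\dagger$ of $F(x)=y$ and $\omega\in Y$ with $J_px^\dagger=F'(x^\dagger)^*\omega$ and $\|\omega\|\le\varrho$.
3. $\|x^\dagger\|_t=(\sum_i|x_i^\dagger|^t)^{1/t}\le S$.

Conditions 1 and 2 are the nonlinearity and source conditions of [18, 19]. For $t=p$, condition 3 only names a bound for $\|x^\dagger\|$. Condition 1 implies
$$\|F(x)-F(0)\|\le\|F'(0)\|\,\|x\|+cf(x),\qquad \|F'(x)u\|\le\|F(x+u)-F(x)\|+cD(x+u,x).$$
Hence $F-F(0)$ and $F'$ are bounded on bounded sets. It also has the following consequence.

**Lemma 2.3.** *For $w\in Y$ let $f_w(x)=f(x)-\langle w,F(x)\rangle$. Then, for all $x,z\in\ell^p$,*
$$f_w(z)\ge f_w(x)+\langle J_px-F'(x)^*w,z-x\rangle+(1-c\|w\|)D(z,x).$$

*Proof.* The left side minus the first two terms on the right equals $D(z,x)-\langle w,F(z)-F(x)-F'(x)(z-x)\rangle$. ∎

An *evaluation* is one computation of $F(x)$, $F'(x)u$ or $F'(x)^*w$. We measure work by the number of evaluations.

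## 3. The iterated dual subspace method

Throughout Sections 3 and 4, Assumption 2.2 holds. The parameters $\alpha,\alpha_0,\lambda,R>0$ satisfy
$$\delta/\lambda\le\alpha\le\alpha_0,\qquad R_0:=\sqrt{\varrho^2+\lambda^2}<R,\qquad \kappa:=cR<1. \tag{3.1}$$
Such a choice is possible exactly when (1.2) holds. The starting value $x^0\in\ell^p$ is arbitrary. The letter $C$ denotes constants that depend only on $p,t,S,c,\varrho,\lambda,R,\alpha_0$ and on upper bounds for $\|x^0\|$ and $\|F'(0)\|$. In particular, they do not depend on $\alpha$ or $\delta$.

With $B=\{w\in Y:\|w\|\le R\}$, define
$$h(r)=\max_{w\in B}\Big(\langle w,r\rangle-\frac\alpha2\|w\|^2\Big)=\begin{cases}\|r\|^2/(2\alpha),&\|r\|\le R\alpha,\\ R\|r\|-\alpha R^2/2,&\|r\|>R\alpha.\end{cases}$$
The maximum is attained at $\nabla h(r)=r/\max\{\alpha,\|r\|/R\}$. The *clipped functional* is
$$\Psi(x)=f(x)+h(y^\delta-F(x))=\max_{w\in B}\psi(x,w),\qquad \psi(x,w):=f(x)+\langle w,y^\delta-F(x)\rangle-\frac\alpha2\|w\|^2 .$$

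For a linearization point $x$, put $A=F'(x)$, $b=y^\delta-F(x)+Ax$ and
$$\mathcal L(z,w)=f(z)+D(z,x)+\langle w,b-Az\rangle-\frac\alpha2\|w\|^2 .$$
The minimizer and the minimum of $\mathcal L(\cdot,w)$ are
$$z(w)=J_q\big(\tfrac12(J_px+A^*w)\big),\qquad G(w)=\frac1q\|x\|^p-\frac2q\big\|\tfrac12(J_px+A^*w)\big\|^q+\langle w,b\rangle-\frac\alpha2\|w\|^2 .$$
For $k=1,2,\dots$, let $\pi(k)$ be an index that maximizes $|x_i|$ among $i\notin\{\pi(1),\dots,\pi(k-1)\}$.

> **Algorithm 1.** Set $\bar q=(3+\kappa)/4$ and $E_j=\bar q^{\,j}(1+4\Psi(x^0))$. For $j=0,1,\dots$, linearize at $x=x^j$, set $Z_0=\{0\}$, and carry out the following steps for $k=0,1,\dots$
>
> 1. Let $w^k$ maximize $G$ on $Z_k\cap B$. Put $z^k=z(w^k)$ and $r^k=b-Az^k$.
> 2. Let $g^k$ be the component of $r^k$ orthogonal to $Z_k$. Put $\gamma_k=\|g^k\|$ and
> $$\Gamma_k=R\Big(\sum_{l\le k}\gamma_l^{-2}\Big)^{-1/2},\qquad \hat z^k=\frac{\sum_{l\le k}\gamma_l^{-2}z^l}{\sum_{l\le k}\gamma_l^{-2}} .$$
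> 3. If $\Gamma_k\le\frac{1-\kappa}2E_j$, set $x^{j+1}=z^k$ and $\hat x^{j+1}=\hat z^k$, and go to the next $j$.
> 4. Otherwise set $Z_{k+1}=Z_k+\operatorname{span}\{g^k,Ae_{\pi(k+1)}\}$.

If $\gamma_l=0$ for some $l\le k$, we set $\Gamma_k=0$ and $\hat z^k=z^l$. The points $\hat x^j$ are the output.

Once $A^*$ is known on a basis of $Z_k$, finding $w^k$ is a strongly concave problem in at most $2k$ variables that requires no evaluation. We assume that it is solved exactly. Each inner step thus takes at most four evaluations, and each outer step takes two more. The algorithm does not use $t$, $S$ or any bound for $\|F'\|$.

### 3.1. A convexity property of the clipped functional

Write $w(x)=\nabla h(y^\delta-F(x))$, so that $\nabla\Psi(x)=J_px-F'(x)^*w(x)$.

**Theorem 3.1.** *For all $x,z\in\ell^p$,*
$$\Psi(z)\ge\Psi(x)+\langle\nabla\Psi(x),z-x\rangle+(1-\kappa)D(z,x). \tag{3.2}$$
*The functionals $\Psi$ and $\Phi_\alpha$ have the same unique global minimizer $x_\alpha^\delta$, and $\bar w=w(x_\alpha^\delta)$ satisfies $\|\bar w\|\le R_0$. Moreover,*
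$$\Psi(z)\ge\Psi(x_\alpha^\delta)+(1-\kappa)D(z,x_\alpha^\delta)+\frac\alpha2\|w(z)-\bar w\|^2, \tag{3.3}$$
$$\Psi(z)\ge\psi(z,\omega)\ge\Psi(x^\dagger)+(1-\kappa)D(z,x^\dagger)-3R^2\alpha . \tag{3.4}$$

*Proof.* Lemma 2.3 and $\Psi(z)\ge\psi(z,w(x))$ give (3.2). Thus $\Psi$ is strictly convex. It is continuous and $\Psi\ge f$, so it has a unique minimizer $\bar x$. With $\bar w=w(\bar x)$ we have $J_p\bar x=F'(\bar x)^*\bar w$.

By Lemma 2.3, $\bar x$ minimizes $f_{\bar w}$ and $x^\dagger$ minimizes $f_\omega$. Adding the inequalities $f_{\bar w}(x^\dagger)\ge f_{\bar w}(\bar x)$ and $f_\omega(\bar x)\ge f_\omega(x^\dagger)$ gives
$$\langle\bar w-\omega,F(\bar x)-y\rangle\ge0 .$$
Now $y^\delta-F(\bar x)=a\bar w$ for some $a\ge\alpha$. The vector $e=(y^\delta-y)/a$ therefore satisfies $\|e\|\le\lambda$ and $\langle\bar w-\omega,\bar w-e\rangle\le0$. This says that $\|\bar w-\frac12(\omega+e)\|\le\frac12\|\omega-e\|$. By the parallelogram identity,
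$$\|\bar w\|\le\tfrac12\big(\|\omega+e\|+\|\omega-e\|\big)\le\sqrt{\|\omega\|^2+\|e\|^2}\le R_0<R .$$
Hence the residual of $\bar x$ lies in the quadratic zone of $h$, and $\Phi_\alpha(\bar x)=\alpha\Psi(\bar x)$. Since $\Phi_\alpha\ge\alpha\Psi$ everywhere, $\bar x$ is the unique global minimizer of $\Phi_\alpha$.

Strong concavity of $\psi(z,\cdot)$ gives $\Psi(z)\ge\psi(z,\bar w)+\frac\alpha2\|w(z)-\bar w\|^2$, and (3.3) follows from Lemma 2.3. The same lemma gives
$$\psi(z,\omega)\ge f(x^\dagger)+(1-\kappa)D(z,x^\dagger)-\varrho\delta-\alpha\varrho^2/2 .$$
Together with $\Psi(x^\dagger)\le f(x^\dagger)+R\delta$, $\varrho\le R$ and $\delta\le R\alpha$, this proves (3.4). ∎

In particular, the dual gradient step of [19] needs no continuation in $\alpha$ once the residual is clipped. The next statement, proved in Section 6.1, is not used for Algorithm 1.

**Proposition 3.2.** *There is $\beta_0>0$, independent of $\alpha$ and $\delta$, such that the iteration $J_px^{k+1}=J_px^k-\beta\nabla\Psi(x^k)$ with $\beta=\beta_0\alpha$ satisfies*
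$$D(x_\alpha^\delta,x^k)\le(1-(1-\kappa)\beta)^k\,D(x_\alpha^\delta,x^0).$$

### 3.2. Convergence of the inner iteration

Fix the linearization point $x$ and let the inner iteration run without the test in step 3. Put $M(z)=\max_{w\in B}\mathcal L(z,w)$. For $w\in B$, the nonlinearity condition and the definition of $z(w)$ give
$$\psi(z,w)\le\mathcal L(z,w)\le\psi(z,w)+(1+\kappa)D(z,x), \tag{3.5}$$
$$M(z)\ge\mathcal L(z,w)=G(w)+2D(z,z(w)). \tag{3.6}$$
Since $\nabla G(w)=b-Az(w)-\alpha w$, the optimality condition for $w^k$ reads
$$r^k=a_kw^k+g^k,\qquad a_k\ge\alpha,\qquad a_k=\alpha\ \text{ unless }\|w^k\|=R. \tag{3.7}$$
We expand the quadratic function $\mathcal L(z^k,\cdot)$ at $w^k$. For $w\in B$ this gives
$$\begin{aligned}\mathcal L(z^k,w)&=G(w^k)+\langle w,g^k\rangle-(a_k-\alpha)\langle w^k,w^k-w\rangle-\frac\alpha2\|w-w^k\|^2\\&\le G(w^k)+\langle w,g^k\rangle-\frac{a_k}2\|w-w^k\|^2 .\end{aligned} \tag{3.8}$$
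The inequality holds because $\|w\|\le\|w^k\|$ whenever $a_k>\alpha$.

The computable number $\Gamma_k$ bounds the duality gap.

**Lemma 3.3.** *For all $k$, $\ M(\hat z^k)\le G(w^k)+\Gamma_k$.*

*Proof.* The values $G(w^l)$ are nondecreasing. So (3.8) gives $\mathcal L(z^l,w)\le G(w^k)+\langle w,g^l\rangle$ for $l\le k$ and $w\in B$. Average these inequalities with the weights defining $\hat z^k$ and use convexity in $z$. The $g^l$ are pairwise orthogonal, so their average has norm $\Gamma_k/R$. Maximizing over $w\in B$ finishes the proof. ∎

Sparsity enters through the following estimate, which is proved in Section 6.2.

**Theorem 3.4.** *Suppose that $\theta:=D(x^\dagger,x)+\alpha\le\theta_0$. Then, with $\nu$ from (1.3) and $C$ depending also on $\theta_0$,*
$$\Gamma_m\le C\big(m^{-\nu}+\theta^{1-2/q}m^{-2}\big)\qquad\text{for all }m\ge1 .$$

In particular, every inner iteration of Algorithm 1 terminates.

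### 3.3. Updating the linearization point

**Proposition 3.5.** *For all $j\ge0$,*
$$D(x_\alpha^\delta,x^j)\le E_j,\qquad \Psi(\hat x^{j+1})-\Psi(x_\alpha^\delta)\le2E_{j+1},\qquad D(x^\dagger,x^j)\le C(E_j+\alpha).$$

*Proof.* By (3.5), Lemma 3.3 and (3.6),
$$\Psi(\hat z^k)\le M(\hat z^k)\le G(w^k)+\Gamma_k\le M(z)-2D(z,z^k)+\Gamma_k .$$
At the final inner index, another application of (3.5) gives, for every $z$,
$$\Psi(\hat x^{j+1})-\Psi(z)+2D(z,x^{j+1})\le(1+\kappa)D(z,x^j)+\frac{1-\kappa}2E_j . \tag{3.9}$$
Young's inequality and $f(x_\alpha^\delta)\le\Psi(x_\alpha^\delta)\le\Psi(x^0)$ show that
$$D(x_\alpha^\delta,x^0)\le2f(x_\alpha^\delta)+\frac2q\|x^0\|^p\le4\Psi(x^0)\le E_0 .$$
If $D(x_\alpha^\delta,x^j)\le E_j$, then the right side of (3.9) with $z=x_\alpha^\delta$ is at most $2E_{j+1}$. This proves the first two assertions by induction.

For $z=x^\dagger$, (3.4) gives $\Psi(\hat x^{j+1})-\Psi(x^\dagger)\ge-3R^2\alpha$. Since $E_0\ge1$, induction in (3.9) yields
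$$D(x^\dagger,x^j)\le\max\{1,D(x^\dagger,x^0)\}\,E_j+\frac{3R^2\alpha}{1-\kappa}. \qquad ∎$$

## 4. The global minimization strategy

We now combine the two iterations to obtain the main result.

**Theorem 4.1.** *Let Assumption 2.2 and (3.1) hold. For every starting value, the points $\hat x^j$ of Algorithm 1 converge in $\ell^p$ to the unique global minimizer $x_\alpha^\delta$ of $\Phi_\alpha$.*

*Given $0<\varepsilon\le1$, let $j^*$ be the first index $j\ge1$ with $E_j\le\varepsilon$, and put $\hat x=\hat x^{j^*}$. Then*
$$D(\hat x,x_\alpha^\delta)\le\frac{2\varepsilon}{1-\kappa},\qquad D(\hat x,x^\dagger)\le\frac{2\varepsilon+3R^2\alpha}{1-\kappa}, \tag{4.1}$$
*and the total number of evaluations is at most*
$$C\big(\varepsilon^{-1/\nu}+\alpha^{1/2-1/q}\,\varepsilon^{-1/2}\big). \tag{4.2}$$
*If in addition $\varepsilon<\alpha(R-R_0)^2/4$, then*
$$\|F(\hat x)-y^\delta\|\le R\alpha,\qquad \Phi_\alpha(\hat x)-\Phi_\alpha(x_\alpha^\delta)\le2\alpha\varepsilon . \tag{4.3}$$

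*Proof.* Proposition 3.5 gives $\Psi(\hat x)-\Psi(x_\alpha^\delta)\le2\varepsilon$. Thus (4.1) follows from (3.3) and (3.4). In the same way $D(\hat x^j,x_\alpha^\delta)\to0$, and (2.3) gives convergence in norm.

If $\varepsilon<\alpha(R-R_0)^2/4$, then (3.3) yields $\|w(\hat x)-\bar w\|<R-R_0$, so that $\|w(\hat x)\|<R$. The residual of $\hat x$ then lies in the quadratic zone of $h$, and (4.3) follows.

It remains to count evaluations. We have $E_0\le C$, because
$$\Psi(x^0)\le f(x^0)+R\big(\|F(x^0)-F(x^\dagger)\|+\delta\big).$$
In outer step $j$, Proposition 3.5 gives $\theta\le C(E_j+\alpha)\le C$. By Theorem 3.4, the test in step 3 is passed after at most
$$C\big(1+E_j^{-1/\nu}+(E_j+\alpha)^{1/2-1/q}E_j^{-1/2}\big)\le C\big(E_j^{-1/\nu}+\alpha^{1/2-1/q}E_j^{-1/2}\big)$$
inner steps, where we used $\nu\le q$ and $E_j\le C$. The $E_j$ decrease geometrically, and $E_j\ge\varepsilon$ for $j<j^*$. Summation gives (4.2). ∎

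As in [19], the regularization parameter can be selected by the discrepancy principle.

**Corollary 4.2.** *Let $c\varrho<1$ and $\tau>(1-c^2\varrho^2)^{-1/2}$. Choose $R<1/c$ with $\varrho^2<R^2(1-\tau^{-2})$, put $\lambda=R/\tau$, and suppose that $0<\alpha^*:=\delta/\lambda\le\alpha_0$. For $l=0,1,\dots$, run Algorithm 1 from $x^0$ with*
$$\alpha=\max\{2^{-l}\alpha_0,\alpha^*\},\qquad \varepsilon=\alpha\min\{(R-R_0)^2/8,\ 1/\alpha_0\},$$
*until $\|F(\hat x)-y^\delta\|\le\tau\delta$. This happens at the latest for $\alpha=\alpha^*$, after at most $C\delta^{-1/\nu}$ evaluations in total. The run with $\alpha=\alpha^*$ also gives $D(\hat x,x^\dagger)\le C\delta$.*

*Proof.* Condition (3.1) holds in every run. By (4.2), a run costs at most $C\alpha^{-1/\nu}$ evaluations, and these bounds sum to at most $C\delta^{-1/\nu}$. For $\alpha=\alpha^*$, use (4.1), (4.3) and $R\alpha^*=\tau\delta$. ∎

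**Remark 4.3.** The hypotheses of [19] force $c\varrho<1/2$, and the discrepancy principle is used there with $\tau>2$. In that range Corollary 4.2 admits every $\tau\ge2/\sqrt3$. Moreover, if $F(0)\ne y$, the update factor in [19, Assumption 4.1] must lie within $O(\delta)$ of $1$. Halving $\alpha$ once therefore takes at least of order $\delta^{-1}$ outer steps under that assumption.

## 5. Worst-case examples

By a *method* we mean a deterministic procedure that knows $y^\delta$, $\delta$, $\alpha$ and the constants of Assumption 2.2. It accesses $F$ only through adaptively chosen evaluations and returns a point of $\ell^p$. All other computations are free.

### 5.1. The range of parameters

**Theorem 5.1.** *Let $c,\varrho>0$.*

*(a) Suppose that $\alpha,\delta>0$ and $c^2(\varrho^2+\delta^2/\alpha^2)>1$. Then there are $\eta>0$ and a family of problems satisfying Assumption 2.2 with the following property. Every method that stops after finitely many evaluations on each of them returns, for at least one, a point at distance more than $\eta$ from every global minimizer of $\Phi_\alpha$.*

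*(b) If $c\varrho>1$, the same holds with exact data and with the $f$-minimizing solutions in place of the minimizers of $\Phi_\alpha$.*

*In both families the operators are weakly sequentially continuous and have Lipschitz derivatives. The Lipschitz constants, $\|F'(0)\|$ and $\|x^\dagger\|_t$ are uniformly bounded.*

Thus the additional hypotheses of [19] would not allow a larger region than (1.2). The proof is given in Section 6.3.

### 5.2. The number of evaluations

The cost in Theorem 4.1 is needed already for linear operators, which satisfy the nonlinearity condition for every $c>0$.

**Theorem 5.2.** *Fix $p\in(1,2]$, $t\in(0,p]$ and $S,\varrho,\lambda>0$. Consider the problems that satisfy Assumption 2.2 with $Y=\ell^2$ and a linear operator of norm at most $1$. There are $\eta,c_0,\delta_0>0$ such that the following holds.*

*(a) Let $0<\delta\le\delta_0$ and $\alpha=\delta/\lambda$. Every method that uses at most $c_0\delta^{-1/\nu}$ evaluations returns, for one of these problems, a point $x$ with $D(x,x_\alpha^\delta)\ge\eta\delta$.*

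*(b) Let $\nu<q$ or $t=p$. Every method that uses at most $n\ge1$ evaluations returns, for one of these problems with exact data, a point $x$ with $D(x,x^\dagger)\ge\eta n^{-\nu}$.*

The proof is given in Section 6.4. By Theorems 4.1 and 5.2, computing $x_\alpha^\delta$ up to a small fixed multiple of $\delta$ has worst-case cost of exact order $\delta^{-1/\nu}$. In the cases covered by (b), the same cost is necessary for any reconstruction with error $O(\delta)$, whether or not it is based on $\Phi_\alpha$. The table lists the exponent $1/\nu$ for the values of $p$ used in the experiments of [19].

| | $x^\dagger\in\ell^p$ | $x^\dagger\in\ell^1$ | $x^\dagger\in\ell^{1/2}$ | $x^\dagger\in\ell^t$, $t\le1/5$ |
|---|---|---|---|---|
| $p=2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| $p=1.6$ | $1/2$ | $5/11$ | $3/8$ | $3/8$ |
| $p=1.2$ | $1/2$ | $5/12$ | $5/18$ | $1/6$ |

## 6. Proofs of selected results

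### 6.1. Proof of Proposition 3.2

We use the relative smoothness argument of [1, 13]. Write $\bar x=x_\alpha^\delta$, $x=x^k$ and $x^+=x^{k+1}$. Suppose inductively that $D(\bar x,x)\le D(\bar x,x^0)$, and let $\beta\le1$. Since $f(\bar x)\le\Psi(x^0)\le C$, (2.4) gives $\|x\|\le C$, and hence also $\|x^+\|\le C$.

The function $h$ is $R$-Lipschitz and $\nabla h$ is $1/\alpha$-Lipschitz. With (2.3) we obtain
$$\Psi(x^+)-\Psi(x)-\langle\nabla\Psi(x),x^+-x\rangle\le(1+\kappa)D(x^+,x)+\frac{\|F'(x)(x^+-x)\|^2}{2\alpha}\le\frac C\alpha D(x^+,x).$$
Take $\beta_0=\min\{1/C,1/\alpha_0\}$. Then this estimate and (3.2) give
$$\begin{aligned}D(\bar x,x^+)&=D(\bar x,x)-D(x^+,x)+\beta\langle\nabla\Psi(x),\bar x-x^+\rangle\\&\le(1-(1-\kappa)\beta)D(\bar x,x)+\beta\big(\Psi(\bar x)-\Psi(x^+)\big).\end{aligned}$$
The last term is nonpositive. ∎

### 6.2. Proof of Theorem 3.4

By (2.4) we have $\|x\|\le C$. Hence $\|A\|$, $\|b\|$, $\|z^k\|$, $\gamma_k$ and $\Gamma_k$ are all bounded by $C$. Put $u^k=g^k/\gamma_k$, with $u^k=0$ if $\gamma_k=0$, and
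$$v^k=A^*u^k,\qquad \Delta_k=G(w^{k+1})-G(w^k),\qquad L_k=\sum_i\big(|z_i^k|+|z_i^{k+1}|\big)^{2-p}(v_i^k)^2 .$$
The nonzero $u^k$ are orthonormal, and $\Gamma_k$ is nonincreasing.

From (3.4) and (3.5) we get
$$M(x^\dagger)-G(\omega)\le2D(x^\dagger,x)+3R^2\alpha\le C\theta . \tag{6.1}$$
Lemma 3.3 and (3.6) show that $G(w)\le G(w^m)+\Gamma_m$ for every $w\in B$. Consequently, for $l\ge m$,
$$\sum_{k\ge m}\Delta_k\le\Gamma_m,\qquad 2D(x^\dagger,z^l)\le M(x^\dagger)-G(w^l)\le C\theta+\Gamma_m . \tag{6.2}$$

*Step 1: progress in one step.* We apply (3.8) with index $k+1$ and $w=w^k$, which is orthogonal to $g^{k+1}$. In view of (3.6),
$$\Delta_k\ge2D(z^{k+1},z^k)+\frac{a_{k+1}}2\|w^{k+1}-w^k\|^2 .$$
The vector $u^k$ lies in $Z_{k+1}$ and is orthogonal to $w^k$. Thus (3.7) and (2.2) give
$$\gamma_k=\langle r^k,u^k\rangle=\langle v^k,z^{k+1}-z^k\rangle+a_{k+1}\langle w^{k+1}-w^k,u^k\rangle\le C\sqrt{L_k\Delta_k}+\sqrt{2a_{k+1}\Delta_k}.$$

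To bound the multipliers, take $w=\omega$ in the first line of (3.8). Using $G(\omega)\le\mathcal L(z^k,\omega)$, $G(w^k)\le M(x^\dagger)$ and (6.1), we find
$$(a_k-\alpha)R(R-\varrho)\le C\theta+\varrho\gamma_k .$$
Hence $a_{k+1}\le C(\theta+\gamma_{k+1})$, and Young's inequality yields
$$\gamma_k\le\beta_k+\tfrac12\gamma_{k+1},\qquad \beta_k:=C\big(\sqrt{(L_k+\theta)\Delta_k}+\Delta_k\big).$$
Iterating up to the index $3m$ and summing, we arrive at
$$\sum_{k=m}^{2m-1}\gamma_k\le2\sum_{k=m}^{3m-1}\beta_k+C\,2^{-m}. \tag{6.3}$$

*Step 2: the average curvature.* We claim that
$$\frac1m\sum_{k=m}^{3m-1}L_k\le C\big(m^{2-\nu}+(\theta+\Gamma_m)^{1-2/q}\big). \tag{6.4}$$
For $p=2$ this holds because $L_k\le\|A\|^2$. Let $p<2$, and put
$$I=\{\pi(1),\dots,\pi(m)\},\qquad H=\{i:|x_i^\dagger|>Sm^{-1/t}\},\qquad \chi_i=\min\{|x_i^\dagger|,Sm^{-1/t}\}.$$
For $k\ge m$ and $i\in I$ we have $Ae_i\in Z_k$, and therefore $v_i^k=\langle u^k,Ae_i\rangle=0$.

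Since $|H|\le m=|I|$, there is an injection $\iota:H\setminus I\to I\setminus H$. Let $d=J_px-J_px^\dagger$. For $i\in H\setminus I$ we have $|x_i|\le|x_{\iota(i)}|$ and $|x^\dagger_{\iota(i)}|\le\chi_i$, so that
$$|x_i^\dagger|^{p-1}\le|x_{\iota(i)}|^{p-1}+|d_i|\le\chi_i^{p-1}+|d_{\iota(i)}|+|d_i| .$$
For $i\notin H$ we have $|x_i^\dagger|=\chi_i$. By (2.4) and (6.2), for each $l\ge m$ there is thus a nonnegative sequence $d^l$ with
$$|z_i^l|^{p-1}\le\chi_i^{p-1}+d_i^l\quad(i\notin I),\qquad \|d^l\|_q^q\le C(\theta+\Gamma_m).$$
We raise the first inequality to the power $q-2$ and use $\sum_i(d_i^l)^{q-2}(v_i^k)^2\le\|d^l\|_q^{q-2}\|A\|^2$. This gives
$$\frac1m\sum_{k=m}^{3m-1}L_k\le C\sum_i\chi_i^{2-p}\mu_i+C(\theta+\Gamma_m)^{1-2/q},\qquad \mu_i:=\frac1m\sum_{k=m}^{3m-1}(v_i^k)^2 .$$
Bessel's inequality and the triangle inequality in $\ell^{q/2}$ show, respectively, that
$$\|\mu\|_\infty\le\|A\|^2/m,\qquad \|\mu\|_{q/2}\le2\|A\|^2 .$$

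If $\sigma\ge1$, that is $t\le2-p$, then
$$\sum_i\chi_i^{2-p}\mu_i\le\|\mu\|_\infty\,(Sm^{-1/t})^{2-p-t}S^t\le Cm^{-\sigma}.$$
If $\sigma<1$, then $1/(1-\sigma)\ge q/2$ because $t\le p$. Hölder's inequality gives
$$\sum_i\chi_i^{2-p}\mu_i\le S^{2-p}\|\mu\|_{1/(1-\sigma)}\le S^{2-p}\|\mu\|_{q/2}^{\frac q2(1-\sigma)}\|\mu\|_\infty^{1-\frac q2(1-\sigma)}\le Cm^{-1+\frac q2(1-\sigma)} .$$
Both bounds are at most $Cm^{2-\nu}$, which proves (6.4).

*Step 3: the recursion.* The inequality between the power means of orders $-2$ and $1$ gives
$$\Gamma_{2m}\le Rm^{-3/2}\sum_{k=m}^{2m-1}\gamma_k .$$
We insert (6.3), apply the Cauchy–Schwarz inequality, and use (6.2) and (6.4). Since $\theta+\Gamma_m$ is bounded, it is at most $C(\theta+\Gamma_m)^{1-2/q}$. With $Q_m=m^{-\nu}+\theta^{1-2/q}m^{-2}$ we obtain
$$\Gamma_{2m}\le\frac Cm\sqrt{\big(m^{2-\nu}+(\theta+\Gamma_m)^{1-2/q}\big)\Gamma_m}+C2^{-m}\le C\Big(\sqrt{Q_m\Gamma_m}+m^{-1}\Gamma_m^{1-1/q}+2^{-m}\Big).$$
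Young's inequality and $m^{-q}\le m^{-\nu}$ now give
$$\Gamma_{2m}\le2^{-q-1}\Gamma_m+C_1Q_m$$
with a constant $C_1$. Since $Q_{2m}\ge2^{-q}Q_m$ and $Q_1\ge1$, induction shows that $\Gamma_m\le\max\{\Gamma_1,2^{q+1}C_1\}Q_m$ whenever $m$ is a power of two. Monotonicity of $\Gamma_m$ gives the assertion for all $m$. ∎

### 6.3. Proof of Theorem 5.1

For $\eta\ge0$ define
$$\phi(s)=0\quad(s\le2\eta),\qquad \phi(s)=\int_{2\eta}^s\big(\xi^{p-1}-(2\eta)^{p-1}\big)\,d\xi\quad(s>2\eta).$$
Both $\phi$ and $|s|^p/p-\phi(s)$ are convex. For fixed $s>0$, the value $\phi(s)$ depends continuously on $\eta$ and equals $s^p/p$ at $\eta=0$.

Let $F_0$ be a linear map that depends only on $x_1$, let $u\in Y$ be a unit vector, and put
$$F_l(x)=F_0(x)+c\,\phi(x_l)\,u,\qquad l\ge2 .$$
By the two convexity properties, each $F_l$ satisfies the nonlinearity condition with constant $c$. It is weakly sequentially continuous. For $\eta>0$ its derivative is Lipschitz, uniformly in $l$.

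Fix $\eta>0$ and run a method on $F_0$. It evaluates at finitely many points of $\ell^p$ and returns one more. For large $l$, the $l$-th coordinates of all these points are smaller than $\eta$. Since $F_l=F_0$ near these points, the method returns the same output for $F_l$ with the same data. It therefore suffices to find admissible problems for which every point sought for $F_l$ has $x_l>2\eta$.

(a) Choose $0<\varrho'\le\varrho$ with $c\varrho'<1$ and $c^2(\varrho'^2+\delta^2/\alpha^2)>1$. For $a>0$ let
$$Y=\mathbb R^2,\qquad F_0(x)=(ax_1,0),\qquad x^\dagger=(a\varrho')^{q-1}e_1,\qquad y^\delta=(ax_1^\dagger,\delta).$$
The source condition holds for $F_0$ and all $F_l$ with $\omega=(\varrho',0)$. By Lemma 2.3, $x^\dagger$ is an $f$-minimizing solution for each of these operators.

Let $\bar x$ be the Tikhonov minimizer for $F_0$, and let $\bar w=(y^\delta-F_0(\bar x))/\alpha$. Then $\bar w_2=\delta/\alpha$, and the optimality condition gives
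$$\bar x=(a\bar w_1)^{q-1}e_1,\qquad 0<\bar w_1<\varrho',\qquad \alpha\bar w_1=a^q\big(\varrho'^{\,q-1}-\bar w_1^{\,q-1}\big).$$
So $\bar w_1\to\varrho'$ as $a\to\infty$. Fix $a$ with $c\|\bar w\|>1$ and take $u=\bar w/\|\bar w\|$. The Tikhonov functionals $\Phi_{\alpha,l}$ of $F_l$ satisfy
$$\frac{\Phi_{\alpha,l}(\bar x+se_l)-\Phi_{\alpha,0}(\bar x)}\alpha=\frac{s^p}p-c\|\bar w\|\phi(s)+\frac{c^2\phi(s)^2}{2\alpha},\qquad s>0 .$$
For $\eta=0$ this is negative at some small $s$, and it remains negative for small $\eta>0$. On the set $\{x_l\le2\eta\}$, however, $\Phi_{\alpha,l}=\Phi_{\alpha,0}\ge\Phi_{\alpha,0}(\bar x)$. Hence all global minimizers of $\Phi_{\alpha,l}$ have $x_l>2\eta$.

(b) Let $Y=\mathbb R$, $u=1$, $F_0(x)=x_1$ and $y=\varrho^{q-1}$. For $F_0$, the $f$-minimizing solution $ye_1$ has the source element $\varrho$. For $F_l$, the point $(y-c\phi(s))e_1+se_l$ is a solution. When $\eta=0$, its penalty is
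$$f(ye_1)+(1-c\varrho)\frac{s^p}p+o(s^p)\qquad(s\downarrow0).$$
So, for small $\eta>0$, every $f$-minimizing solution $x^\dagger$ for $F_l$ has $f(x^\dagger)<f(ye_1)$. Such solutions exist because only two coordinates are involved. They satisfy $|x_1^\dagger|<y$, which forces $x_l^\dagger>2\eta$. The Lagrange multiplier rule gives the source condition with $|\omega|=|x_1^\dagger|^{p-1}<\varrho$. ∎

### 6.4. Proof of Theorem 5.2

We construct two problems that cannot be distinguished by $n$ evaluations. In this proof, $C$ and the positive constants $c_i$ depend only on $p,t,S,\varrho,\lambda$.

*Step 1: two subspaces.* On $\mathbb R^N$ we use the normalized quantities
$$(X,X')=\frac1N\sum_iX_iX_i',\qquad |X|_r=\Big(\frac1N\sum_i|X_i|^r\Big)^{1/r}.$$
We identify $X$ with the sequence $x=N^{-1/p}(X,0,0,\dots)$ and scale dual vectors by $N^{-1/q}$. The duality pairing then becomes $(\cdot,\cdot)$, and the formula for $J_p$ is unchanged. Moreover, $\|x\|_p=|X|_p$ and $\|x\|_t\le N^{1/t-1/p}|X|_p$.

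We choose a subspace $V$ of dimension $6n$, orthogonal to $\mathbf 1=(1,\dots,1)$, and $\vartheta\ge1$ such that $|v|_q\le\vartheta|v|_2$ on $V$. Two choices will be used.

- (I) $N=6n+1$, $V=\mathbf 1^\perp$ and $\vartheta=N^{1/2-1/q}$.
- (II) $N\le Cn^{q/2}$ and $\vartheta\le C$.

Choice (II) rests on the theorem on Euclidean sections of $\ell^q_N$ [5]: for $2\le q<\infty$ there is $C_q$ such that, if $N\ge C_qd^{q/2}$, some $d$-dimensional subspace of $\mathbb R^N$ satisfies $|v|_q\le C_q|v|_2$ for all its elements. We apply it with $d=6n+1$ and pass to a subspace orthogonal to $\mathbf 1$.

In both cases every $2n$-dimensional subspace $W\subset V$ contains a vector $u$ with
$$|u|_2=1,\qquad |u|_q\le C. \tag{6.5}$$
This is clear for (II). For (I), an extreme point of $W\cap[-1,1]^N$ has at least $2n$ entries of modulus one, and we normalize it. By duality, the orthogonal projection $P$ onto $V$ satisfies $|PX|_2\le\vartheta|X|_p$.

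*Step 2: the operators.* For an orthonormal basis $\varphi_1,\dots,\varphi_{6n}$ of $V$, let $T\varphi_l=\frac12(\varphi_{l-1}+\varphi_{l+1})$, where $\varphi_0=\varphi_{6n+1}=0$. The map $T$ is symmetric with eigenvalues $\cos(\pi l/(6n+1))$, $1\le l\le6n$. Hence $\|T\|\le1$ and $\|T^{-1}\|\le7n$. Put
$$v=n^{-3/2}\sum_{l=1}^{3n}(-1)^l\min\{l,n\}\varphi_{2l},\qquad\text{so that}\qquad Tv=\tfrac12n^{-3/2}\sum_{l=1}^n(-1)^l\varphi_{2l-1}.$$
Then $|v|_2\le\sqrt3$ and $|Tv|_2=1/(2n)$.

Regard $\mathbb R\oplus V$ as a subspace of $Y$. For $s>0$ and $\beta,\zeta\in(0,1]$, define
$$AX=\tfrac12\big(\beta\,(X,\mathbf 1),\ \vartheta^{-1}TPX\big),\qquad \tilde y=A\big(s(\mathbf 1+\zeta v)\big)=\tfrac s2\big(\beta,\ \zeta\vartheta^{-1}Tv\big).$$
We let $A$ vanish on the coordinates beyond $N$. Then $\|A\|\le1$, and $\tilde y$ depends only on $\varphi_1,\dots,\varphi_{2n}$.

The minimum norm solution of $Ax=\tilde y$ is $sX$, where $X$ minimizes $|X|_p$ subject to $(X,\mathbf 1)=1$ and $PX=\zeta v$. In particular $|X|_p\le|\mathbf 1+\zeta v|_2\le2$. By the multiplier rule, $\Xi=J_pX$ lies in $\mathbb R\mathbf 1\oplus V$. Inequality (2.1) with $b=1$ therefore gives
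$$\tfrac12|\Xi-\mathbf 1|_2^2\le(\Xi-\mathbf 1,X-\mathbf 1)=\zeta(\Xi-\mathbf 1,v),$$
and so $|\Xi-\mathbf 1|_2\le4\zeta$. It follows that $J_p(sX)=A^*\omega$ with
$$\omega=2s^{p-1}\big(\beta^{-1}(\Xi,\mathbf 1),\ \vartheta T^{-1}P\Xi\big),\qquad \|\omega\|\le Cs^{p-1}\big(\beta^{-1}+\vartheta n\zeta\big). \tag{6.6}$$

*Step 3: two indistinguishable problems.* We choose the basis adaptively, following Nemirovsky [15]. Fix $\varphi_1,\dots,\varphi_{2n}$ and give the method the data $\tilde y$. Each evaluation requires one product $Tv'$ with $v'\in V$. If $\varphi_1,\dots,\varphi_d$ have been chosen, we add two orthonormal vectors such that $v'\in\operatorname{span}\{\varphi_1,\dots,\varphi_{d+1}\}$. This determines $Tv'$.

After at most $n$ evaluations the method returns a point $x$, and we may assume that exactly $4n$ basis vectors have been chosen. Take $u$ as in (6.5) in their orthogonal complement in $V$. Complete the basis in two ways, such that
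$$n^{-1/2}\sum_{l=2n+1}^{3n}(-1)^l\varphi_{2l}=\pm u .$$
We obtain operators $A_\pm$ with the same output $x$, minimum norm solutions $x_\pm=sX_\pm$, and source elements $\omega_\pm$. Since $(X_+-X_-,u)=2\zeta$, (6.5) gives
$$\|x_+-x_-\|\ge c_1s\zeta,\qquad \|x_\pm\|\le2s,\qquad \|x_\pm\|_t\le2sN^{1/t-1/p}.$$

Let $z_\pm$ be any two points with $\|z_\pm\|\le2s$ and $\|z_+-z_-\|\ge c_1s\zeta/2$. For one sign, $d=\|x-z_\pm\|\ge c_1s\zeta/4$. By (2.3), $D(x,z_\pm)\ge\frac{p-1}2d^2(4s+d)^{p-2}$, and the right side increases with $d$. Thus
$$\max_\pm D(x,z_\pm)\ge c_2s^p\zeta^2. \tag{6.7}$$
In particular this holds for $z_\pm=x_\pm$.

Now let $z_\pm$ be the Tikhonov minimizers for $A_\pm$ and the data $\tilde y$. Comparison with $x_\pm$ gives $\|z_\pm\|\le2s$ and
$$D(z_\pm,x_\pm)\le\|\omega_\pm\|\,\|A_\pm z_\pm-\tilde y\|-\frac{\|A_\pm z_\pm-\tilde y\|^2}{2\alpha}\le\frac\alpha2\|\omega_\pm\|^2 .$$
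By (2.3), we have $\|z_\pm-x_\pm\|\le c_1s\zeta/4$ provided that
$$\alpha\|\omega_\pm\|^2\le c_3s^p\zeta^2 . \tag{6.8}$$
Under this condition, (6.7) holds for the Tikhonov minimizers as well.

*Step 4: the case $\nu<q$ or $t=p$.* Here $\nu=2+\sigma$ or $\nu=3-\frac q2(1-\sigma)$. We use (I) in the first case and (II) in the second. Take $\beta=1$ and $s=c_4N^{1/p-1/t}$. Choose $c_4$ so small that $\|x_\pm\|_t\le S$ and that the first term of the bound in (6.6) is at most $\varrho/2$. Since $s^{2-p}=c_4^{2-p}N^{1-2/q-\sigma}$, both choices give
$$s^{2-p}\vartheta^{-2}n^{-2}\ge c_5n^{-\nu}.$$

The number $s^{p-1}\vartheta n$ is bounded below by a positive constant. This is clear if $t=p$. Otherwise $q>\nu\ge2$, and
$$(s^{p-1}n)^{q-2}=s^{2-p}n^{q-2}\ge c_5n^{q-\nu}\ge c_5 .$$
We may therefore take $\zeta=c_6/(s^{p-1}\vartheta n)$ with $c_6$ so small that $\zeta\le1$ and $\|\omega_\pm\|\le\varrho$. Both problems, with $x^\dagger=x_\pm$ and exact data $\tilde y$, are then admissible, and $s^p\zeta^2\ge c_5c_6^2n^{-\nu}$. Now (6.7) proves (b).

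For (a), take $n=\lfloor c_0\delta^{-1/\nu}\rfloor$, which is positive for small $\delta$. Then $n^{-\nu}\ge c_0^{-\nu}\delta$. So (6.8) holds if $c_0$ is small, and (6.7) proves (a) in this case.

*Step 5: the case $\nu=q$.* Use (II) with
$$n=\lfloor c_0\delta^{-1/q}\rfloor\ge1,\qquad \beta=1/n,\qquad \zeta=1,\qquad s=n\delta .$$
Then $\|\tilde y\|\le\delta$, so $y^\delta=\tilde y$ is admissible noisy data for the solution $x^\dagger=0$. By (6.6),
$$\alpha\|\omega_\pm\|^2s^{-p}\le C\delta n^2s^{p-2}=C\,(n\delta^{1/q})^p\le Cc_0^p .$$
Hence (6.8) holds for small $c_0$. Since $s^p\ge(c_0/2)^p\delta$, (6.7) proves (a). ∎

## 7. Conclusions

Under the nonlinearity and source conditions of the dual TIGRA method, the Tikhonov functional can be minimized globally from any starting value if $c^2(\varrho^2+\delta^2/\alpha^2)<1$, and in general it cannot if this quantity exceeds one. Inside this region, with $\alpha\sim\delta$ and $x^\dagger\in\ell^t$, the worst-case number of evaluations has the exact order $\delta^{-1/\nu}$. One algorithm attains this order for all $t$ simultaneously.

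The count does not include the storage of the subspaces or the arithmetic in the finite-dimensional subproblems, and we have not tested the method numerically. The boundary of the region and lower bounds for randomized methods are not treated. As in [19], the assumptions do not cover the autoconvolution problem.

## List of constants

| Symbol | Value or meaning | Reference |
|---|---|---|
| $c,\ \varrho$ | nonlinearity constant, bound for $\Vert\omega\Vert$ | Assumption 2.2 |
| $t,\ S$ | $\Vert x^\dagger\Vert_t\le S$ | Assumption 2.2 |
| $\lambda,\ \alpha_0$ | $\delta/\lambda\le\alpha\le\alpha_0$ | (3.1) |
| $R_0,\ R,\ \kappa$ | $R_0=\sqrt{\varrho^2+\lambda^2}<R$, $\ \kappa=cR<1$ | (3.1) |
| $\bar q,\ E_j$ | $(3+\kappa)/4$, $\ \bar q^{\,j}(1+4\Psi(x^0))$ | Algorithm 1 |
| $\sigma,\ \nu$ | $(2-p)/t$, $\ \min\{q,\,2+\sigma,\,3-\frac q2(1-\sigma)\}$ | (1.3) |
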